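\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PU}{\mathcal{PU}_2}
\newcommand{\Tl}{\tilde{\mathcal{T}}_l}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Nm}{\mathrm{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\trd}{trd}
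\DeclareMathOperator{\nrd}{nrd}

\begin{document}

\title{Distance Distribution, Minimum Distance and Distortion of Single-Qubit Clifford+T Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ancilla-free single-qubit Clifford+$\mT$ gates of $\mT$-count at most $l$ form a codebook of $K=72\cdot2^l-48$ points in the projective unitary group $\PU$. We ask how the chordal distances between its codewords are distributed as $l\to\infty$. For fixed $\eta>0$ and all $K^{-1/2+\eta}\le r\le1$, we prove that the number of pairs within distance $r$ is that expected of a random codebook, with a power-saving error. In particular, the pair correlation is Poissonian. The exponent $1/2$ is optimal, because the minimum distance is $K^{-1/2+o(1)}$. This is polynomially below the Gilbert--Varshamov bound, which expurgated subcodes attain asymptotically. We deduce two results on approximating a Haar-random gate. For large $l$, allowing three more $\mT$-gates gives a smaller mean squared error than that of any codebook with $K$ points. For small $r$, the least $\mT$-count achieving accuracy $r$ has mean between $3\log_2(1/r)-7.44$ and $3\log_2(1/r)-5.88$.
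\end{abstract}

\begin{IEEEkeywords}
Projective unitary group, Clifford+T, distance distribution, pair correlation, minimum distance, distortion, class numbers.
\end{IEEEkeywords}

\section{Introduction}

In fault-tolerant quantum computing, a single-qubit operation is commonly approximated by a circuit of Clifford gates and $\mT$-gates, and the cost is the number of $\mT$-gates. The gates of cost at most $l$ were counted in~\cite{MA}. Modulo global phase they form a codebook $\Tl\subset\PU$ of cardinality $K=72\cdot2^l-48$.

Yadav, Bayanifar and Tirkkonen~\cite{YBT} derived packing and distortion bounds in the projective unitary group and tested $\Tl$ against them numerically for $l\le15$. They found a distortion comparable to that of a random codebook. They also found an irregular minimum distance, with roughly the slope $K^{-1/3}$ of the Gilbert--Varshamov (GV) bound. A random codebook, however, has minimum distance of order $K^{-2/3}$. This raises the question of this paper: \emph{at which distances are the pairs of codewords of $\Tl$ distributed like those of a random codebook?}

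The Clifford+$\mT$ group is arithmetic~\cite{KMM,Sar}, and its covering properties were derived in~\cite{Sar,PS} from the Ramanujan bound for Hecke operators. Almost every ball of measure much larger than $(\log K)^2/K$ contains a codeword. This gives distortion $O(K^{-2/3}(\log K)^{4/3})$, and $\mT$-count $3\log_2(1/r)+O(\log\log(1/r))$ for most targets at accuracy $r$; see also~\cite{MSA}. There are also empty balls of radius of order $K^{-1/4}$~\cite{Sel,Sar,PS}.

The Ramanujan bound does not answer our question. For $N$ gates it controls an individual ball only when its measure exceeds $N^{-1/2}$. The quotients of two codewords form a set of about $K^2$ gates, so the bound stops just short of the mean spacing $K^{-1/3}$, and says nothing comparable at smaller distances.

Similar questions have been studied for other arithmetic sets. Random behavior of lattice points on the two-sphere was conjectured in~\cite{BRS1,BRS2}, and their variance in certain annuli was found in~\cite{HR}. The non-random minimum spacing of lattice points on the three-sphere was noted in~\cite{BRS1}. For Ramanujan graphs of logarithmic girth, Nestoridi and Sarnak~\cite{NS} removed the analogous logarithmic loss and conjectured an asymptotic formula for the variance. The closest result to ours is that of Sarnak and Zubrilina~\cite{SZ}, who proved this formula for supersingular isogeny graphs by means of the Petersson formula. We know of no earlier asymptotic formula for the pair correlation of Clifford+$\mT$ gates.

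We show that the gates of $\mT$-count $t$ have the expected number of points in balls around the identity, down to radius $2^{-(1/4-\eta)t}$ for any fixed $\eta>0$. The Ramanujan bound reaches the exponent $1/6$, and $1/4$ is best possible. It follows that the distance distribution of $\Tl$ is asymptotically that of a random codebook down to $K^{-1/2+\eta}$, whereas its minimum distance is $K^{-1/2+o(1)}$. The slope seen in~\cite{YBT} therefore does not persist. We then find the variance of the number of codewords in a small random ball. For a Haar-random target, this replaces the logarithmic losses in the distortion and the $\mT$-count by small explicit constants.

The proof sorts gates by their traces, which leads to a short sum of class numbers. This strategy was used for closed geodesics in short intervals by Bykovskii~\cite{Byk} and by Soundararajan and Young~\cite{SY}. Truncating $L(1,\chi)$ by high moments of character sums is also a classical device; see, e.g.,~\cite{GS}. We carry out both steps over $\mathbb{Q}(\sqrt2)$, for traces at the edge of their range.

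Section~\ref{sec:pre} fixes notation and states the results that we quote. Section~\ref{sec:id} counts gates near the identity. Section~\ref{sec:dist} treats the distance distribution and the minimum distance, and Section~\ref{sec:D} the distortion and the $\mT$-count. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ if also $g\ll f$. The symbol $\epsilon$ denotes an arbitrarily small positive number, not necessarily the same at each occurrence. Implied constants depend only on $\epsilon$ and on the parameters $\eta,\beta$ where these appear.

\subsection{The Projective Unitary Group}

The chordal distance on $\PU$ is
\[
d(\mU,\mV)=\sqrt{1-\tfrac12\left|\Tr(\mU^{\rm H}\mV)\right|}\in[0,1].
\]
A nonzero real quaternion $q=q_0+q_1i+q_2j+q_3k$ has reduced trace $\trd q=2q_0$ and reduced norm $\nrd q=\sum_s q_s^2$. Identifying the unit quaternions with $\mathcal{SU}_2$, it determines a gate $[q]\in\PU$, and
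\begin{equation}\label{eq:trace}
d^2([q],\mI)=1-\frac{|\trd q|}{2\sqrt{\nrd q}}.
\end{equation}
A closed ball of radius $r\in[0,1]$ has Haar probability measure
\begin{equation}\label{eq:vol}
v(r)=\frac4\pi\int_{1-r^2}^1\sqrt{1-x^2}\,dx=c\,r^3\big(1+O(r^2)\big),
\end{equation}
where $c=8\sqrt2/(3\pi)$. In particular $v(r)\asymp r^3$.

\subsection{Clifford+T Codebooks}

Let $\Lambda\subset\PU$ be generated by the $24$ Clifford gates and $\mT=\mathrm{diag}(1,e^{i\pi/4})$. The $\mT$-count of an element is the least number of $\mT$-gates in a word representing it. Let $\Lambda_t$ be the set of elements of $\mT$-count $t$, and put
\[
\Tl=\bigcup_{t\le l}\Lambda_t,\qquad K=|\Tl|.
\]

Let $F=\mathbb{Q}(\sqrt2)$ and $R=\mathbb{Z}[\sqrt2]$. We write $a'$ for the conjugate of $a\in F$ and $\Nm$ for the absolute norm. German letters denote nonzero ideals of $R$, all of which are principal. The totally positive element $\varpi=2+\sqrt2$ generates the prime $\fp$ of norm $2$.

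The Hamilton quaternion algebra over $F$ is unramified at every finite prime. The $R$-span $\OO$ of
\[
1,\quad \frac{1+i}{\sqrt2},\quad \frac{1+j}{\sqrt2},\quad \frac{1+i+j+k}{2}
\]
is a maximal order of class number one. Its $48$ elements of norm one give the Clifford gates, and $[\OO^\times:R^\times]=24$~\cite{Vig,PS}. The following description is known~\cite{KMM,Sar,PS}; we recall the argument.

\begin{lemma}\label{lem:tree}
The map $q\mapsto[q]$ is two-to-one from $\{q\in\OO\setminus\varpi\OO:\nrd q=\varpi^t\}$ onto $\Lambda_t$. The group $\Lambda$ acts transitively on the vertices of a $3$-regular tree with root $o$, and the $\mT$-count of $\mW$ is the tree distance from $o$ to $\mW o$.
\end{lemma}
\begin{IEEEproof}
The gates $[q]$ with $q\in\OO$ and $\nrd q$ a power of $\varpi$ form a group. It contains the Clifford gates and $\mT=[1+(1-i)/\sqrt2]$, whose representative has norm $\varpi$. Each element has such a representative outside $\varpi\OO$, unique up to sign. As $\OO_\fp\cong M_2(R_\fp)$, a representative outside $\varpi\OO$ of norm $\varpi^t$ moves the root of the tree of $\mathrm{PGL}_2(F_\fp)$ by $t$.

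The Clifford gate $[(1+i+j+k)/2]$ permutes the neighbors of $o$ cyclically, since its characteristic polynomial is irreducible modulo $\fp$. So if $\mW$ moves $o$ by $t\ge1$, then $(\mathbf{G}\mT)^{-1}\mW$ moves it by $t-1$ for some Clifford gate $\mathbf{G}$. By induction, $\mW$ is a word with $t$ $\mT$-gates, and by the triangle inequality fewer do not suffice. The same induction carries any vertex to $o$.
\end{IEEEproof}

Thus $|\Lambda_t|=36\cdot2^t$ for $t\ge1$, and $K=72\cdot2^l-48$.

\subsection{Number-Theoretic Tools}

Besides the classical class number formulas recalled in Lemma~\ref{lem:class}, we quote three results.

\subsubsection{Character sums}
If $\psi$ is a non-principal ray class character of $F$ whose modulus has finite part $\fm$, then
\begin{equation}\label{eq:landau}
\sum_{\Nm\fn\le z}\psi(\fn)\ll (z\,\Nm\fm)^{1/2}.
\end{equation}
This is a weak form of Landau's extension of the P\'olya--Vinogradov inequality~\cite{Lan}.

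\subsubsection{Roth's theorem over $F$}
Normalize the absolute values of $F$ so that the two real ones are the usual ones and the product formula holds. Then $|\varpi|_\fp=1/2$. Let $\mathrm{Ht}(b)=\prod_w\max(1,|b|_w)$. For a fixed real algebraic $\alpha\notin F$ and all $b\in F$,
\begin{equation}\label{eq:roth}
\frac{|\alpha-b|}{\max(1,|b|_\fp)}\gg_{\alpha,\epsilon}\mathrm{Ht}(b)^{-2-\epsilon}.
\end{equation}
This is \cite[Thm.~6.2.3]{BG}, applied to $1/b$ with target $1/\alpha$ at the real place and target $0$ at $\fp$.

\subsubsection{The Ramanujan bound}
For Haar-random $\mQ$, let
\[
p_l(r)=\Pr\{d(\mQ,\mU)>r\text{ for all }\mU\in\Tl\}.
\]
Averaging over $\Lambda_l$ has norm $O(l\,2^{-l/2})$ on square-integrable functions of mean zero. Hence, for $l\ge1$ \cite[Prop.~3.1, Sec.~3.2]{PS},
\begin{equation}\label{eq:ram}
p_l(r)\ll \frac{l^2}{K\,v(r)}.
\end{equation}
We use this only for tail estimates in Section~\ref{sec:D}.

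We also need an elementary lattice point count.

\begin{lemma}\label{lem:box}
For an axis-parallel rectangle in $\mathbb{R}^2$ of area $H$, the number of $a\in R$ in a given class modulo $\fn$ with $(a,a')$ in the rectangle is $H/(\sqrt8\,\Nm\fn)+O(1+H^{1/2})$.
\end{lemma}
\begin{IEEEproof}
After a translation and division by a generator of $\fn$, we count points of the lattice $\{(a,a'):a\in R\}$, of covolume $\sqrt8$, in a rectangle of area $H/\Nm\fn$. Multiplication by a suitable power of the unit $1+\sqrt2$ preserves the lattice and makes the ratio of the sides bounded. The perimeter is then $O(H^{1/2})$.
\end{IEEEproof}

\section{Clifford+T Gates Near the Identity}\label{sec:id}

In this section we evaluate
\[
n_t(r)=|\{\mW\in\Lambda_t\setminus\{\mI\}:d(\mW,\mI)\le r\}|.
\]
We first count the gates with a given trace. We then approximate this count, on average, by periodic functions of the trace with small periods. Throughout, $\nu=\varpi^t$ and $X=\Nm(4\nu)=2^{t+4}$.

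\subsection{Gates with a Given Trace}

Call $a\in R$ \emph{admissible} for $t$ if $|a|<2\sqrt\nu$ and $|a'|<2\sqrt{\nu'}$. The trace of every non-scalar $q\in\OO$ of norm $\nu$ is admissible. By Lemma~\ref{lem:box}, there are $O(X^{1/2})$ admissible elements.

For admissible $a$, let $\theta$ be a root of $y^2-ay+\nu$. Then $E=F(\theta)$ is a totally imaginary quadratic extension of $F$. Let $\fd$ be its relative discriminant, $\chi=\chi_a$ its quadratic character, and $\ff$ the conductor of the order $R[\theta]$. Then $(4\nu-a^2)=\fd\ff^2$, so $\fd$ and $\ff$ have norm at most $X$. We write $\chi^{(\fg)}(\fm)$ for $\chi(\fm)$ if $\fm$ is coprime to $\fg$, and for $0$ otherwise.

\begin{lemma}\label{lem:class}
For admissible $a$, the number of $q\in\OO$ with $\trd q=a$ and $\nrd q=\nu$ is
\begin{equation}\label{eq:rho}
\rho(a)=\frac{24\sqrt2}{\pi^2}\,\Nm(4\nu-a^2)^{1/2}\,\LL(a),
\end{equation}
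where
\[
\LL(a)=\sum_{\fe\mid\ff}\frac{L(1,\chi^{(\ff/\fe)})}{\Nm\fe}.
\]
Moreover, $0<\LL(a)\ll X^\epsilon$.
\end{lemma}
\begin{IEEEproof}
Such a $q$ is the same as an embedding of $R[\theta]$ in $\OO$. It extends to an optimal embedding of exactly one order $S\subset E$, whose conductor $\fg$ divides $\ff$. Since $\OO$ has class number one and is a matrix ring at every finite prime, Eichler's theorem \cite[Ch.~III, Sec.~5]{Vig}, \cite[Ch.~30]{Voi} shows that the optimal embeddings of $S$ form $h(S)=|\mathrm{Pic}\,S|$ classes under conjugation by $\OO^\times$. Each class has $24/[S^\times:R^\times]$ elements.

Let $R_E$ be the ring of integers of $E$. The class number formula for orders, and the analytic class number formula for $E/F$, read
\begin{align*}
\frac{h(S)}{[S^\times:R^\times]}&=\frac{h(R_E)\,\Nm\fg}{[R_E^\times:R^\times]}
\prod_{\fq\mid\fg}\Big(1-\frac{\chi(\fq)}{\Nm\fq}\Big),\\
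\frac{h(R_E)}{[R_E^\times:R^\times]}&=\frac{\sqrt2}{\pi^2}\,(\Nm\fd)^{1/2}L(1,\chi),
\end{align*}
with $\fq$ prime. Summing over $\fg=\ff/\fe$ gives \eqref{eq:rho}, and every term is positive.

By \eqref{eq:landau} and partial summation,
\begin{equation}\label{eq:tail}
\sum_{\Nm\fn>z}\frac{\chi(\fn)}{\Nm\fn}\ll\min\big(\log X,\ (X/z)^{1/2}\big)
\end{equation}
for all $z>0$. The first bound follows from the second by estimating the terms with $\Nm\fn\le X$ trivially. Together with the divisor bound, this gives $\LL(a)\ll X^\epsilon$.
\end{IEEEproof}

For example, for $t=0$ the formula gives $\rho(\sqrt2)=6$ and $\rho(0)=18$. These correspond to the six Clifford gates of order four and to the two lifts of each of the nine of order two.

\subsection{Approximation by Periodic Functions}

Fix $0<\beta\le1$, and put $Y=X^\beta$, $k=\lceil3/\beta\rceil$ and
\[
\Theta(\chi)=\sup_{z\ge Y}\Big|\sum_{\Nm\fn>z}\frac{\chi(\fn)}{\Nm\fn}\Big|.
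\]
The next lemma bounds a sum over \emph{all} admissible traces by $X^\epsilon$. This is what allows us to restrict to a very small set of traces later.

\begin{lemma}\label{lem:sieve}
We have $\sum_{a\ \mathrm{admissible}}\Theta(\chi_a)^{2k}\ll X^\epsilon$.
\end{lemma}
\begin{IEEEproof}
We first show that a field $E$ arises from $O(t+1)$ traces. Each such trace is $\theta+\bar\theta$ for some $\theta\in R_E$ with $\theta\bar\theta=\varpi^t$. At most two primes of $E$ lie above $\fp$, so there are at most $t+1$ possibilities for the ideal $(\theta)$. Two such $\theta$ generating the same ideal differ by a unit all of whose conjugates have modulus one. This is a root of unity, and a quartic field contains at most $12$ of those. It therefore suffices to sum over the set $\mathcal{X}$ of distinct characters $\chi_a$, where $|\mathcal{X}|\ll X^{1/2}$.

Let $W\ge X^3$, and consider the Gram matrix of the vectors $(\chi(\fn))_{\Nm\fn\le W}$, $\chi\in\mathcal{X}$. Its diagonal entries are $O(W)$. The product of two distinct characters in $\mathcal{X}$ is non-principal, to a modulus of norm at most $X^2$. By \eqref{eq:landau}, the other entries are $O(XW^{1/2})$. All absolute row sums are thus $O(W)$, and so is the largest eigenvalue. Hence, for any complex $b_\fn$,
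\begin{equation}\label{eq:ls}
\sum_{\chi\in\mathcal{X}}\Big|\sum_{\Nm\fn\le W}b_\fn\chi(\fn)\Big|^2\ll W\sum_{\Nm\fn\le W}|b_\fn|^2.
\end{equation}

For $Y\le M\le X^2$ and real $\xi$, let
\[
S_\xi(\chi)=\sum_{M<\Nm\fn\le2M}\frac{\chi(\fn)\,e^{2\pi i\xi\Nm\fn}}{\Nm\fn}.
\]
Then $S_\xi(\chi)^k=\sum_{\Nm\fn\le W}b_\fn\chi(\fn)$ with $W=(2M)^k\ge X^3$. The coefficients do not depend on $\chi$, and $|b_\fn|\ll X^\epsilon M^{-k}$ by the divisor bound. By \eqref{eq:ls},
\begin{equation}\label{eq:mom}
\sum_{\chi\in\mathcal{X}}|S_\xi(\chi)|^{2k}\ll X^\epsilon W^2M^{-2k}\ll X^\epsilon .
\end{equation}

Fourier inversion gives, uniformly in $z\in[M,2M]$,
\[
\sum_{z<\Nm\fn\le2M}\frac{\chi(\fn)}{\Nm\fn}\ll\int_{-1/2}^{1/2}|S_\xi(\chi)|\min(M,|\xi|^{-1})\,d\xi .
\]
The kernel has integral $O(\log X)$. Now $\Theta(\chi)$ is bounded by the sum of these integrals over the $O(\log X)$ values $M=2^jY\le X^2$, $j\ge0$, plus a term $O(X^{-1/2})$ from \eqref{eq:tail}. Minkowski's inequality in $\ell^{2k}(\mathcal{X})$ and \eqref{eq:mom} finish the proof.
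\end{IEEEproof}

For admissible $a$, put $w_{\fe,\fm}(a)=\chi^{(\ff/\fe)}(\fm)$ if $\fe\mid\ff$, and $w_{\fe,\fm}(a)=0$ otherwise. Define
\begin{equation}\label{eq:LY}
\LL_Y(a)=\sum_{\Nm\fe\le Y}\ \sum_{\Nm\fm\le Y^2}\frac{w_{\fe,\fm}(a)}{\Nm\fe\,\Nm\fm}.
\end{equation}

\begin{lemma}\label{lem:per}
For fixed $t$, the value $w_{\fe,\fm}(a)\in\{0,\pm1\}$ depends only on $a$ modulo $\fe^2\fm$. For every set $\mathcal{A}$ of admissible elements,
\begin{equation}\label{eq:approx}
\sum_{a\in\mathcal{A}}|\LL(a)-\LL_Y(a)|\ll X^\epsilon\Big(\frac{|\mathcal{A}|}{Y}+|\mathcal{A}|^{1-\frac1{2k}}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\fe=(e)$, $R_E=R[\omega]$ and $\theta=b_0+f\omega$, so that $\ff=(f)$. Then $\fe\mid\ff$ if and only if $(\theta-b)/e$ is integral for some $b\in R$. Equivalently, its minimal polynomial
\[
g(y)=y^2-\frac{a-2b}{e}\,y+\frac{b^2-ab+\nu}{e^2}
\]
lies in $R[y]$. In that case $(\theta-b)/e$ generates the order of conductor $\ff/\fe$, and for every prime $\fq$,
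\[
\chi^{(\ff/\fe)}(\fq)=|\{y\in R/\fq:g(y)=0\}|-1 .
\]
Indeed, $g$ has a double root modulo $\fq$ if $\fq\mid\ff/\fe$, and otherwise this is the Dedekind--Kummer theorem. Changing $a$ by an element of $\fe^2\fm$, with $b$ fixed, changes the coefficients of $g$ by elements of $\fm$. This preserves their integrality and the number of roots modulo each $\fq\mid\fm$. The first claim follows by complete multiplicativity.

For the second claim, recall that $\ff$ has $O(X^\epsilon)$ divisors. Those with $\Nm\fe>Y$ contribute $O(X^\epsilon/Y)$ to $\LL(a)$. For the others, M\"obius inversion gives
\[
\Big|\sum_{\Nm\fm>Y^2}\frac{\chi^{(\ff/\fe)}(\fm)}{\Nm\fm}\Big|
\le\sum_{\fc\mid\ff}\frac1{\Nm\fc}\Big|\sum_{\Nm\fn>Y^2/\Nm\fc}\frac{\chi(\fn)}{\Nm\fn}\Big| .
\]
A term with $\Nm\fc\le Y$ is at most $\Theta(\chi)$. A term with $\Nm\fc>Y$ is $O(Y^{-1}\log X)$ by \eqref{eq:tail}. Hence
\[
|\LL(a)-\LL_Y(a)|\ll X^\epsilon\big(Y^{-1}+\Theta(\chi_a)\big).
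\]
Now sum over $\mathcal{A}$ and use H\"older's inequality with Lemma~\ref{lem:sieve}.
\end{IEEEproof}

\subsection{The Number of Gates in a Small Ball}

\begin{theorem}\label{thm:id}
Fix $0<\eta\le1/4$. For $t\ge1$ and $2^{-(1/4-\eta)t}\le r\le1$,
\begin{equation}\label{eq:id}
n_t(r)=|\Lambda_t|\,v(r)\big(1+O(2^{-\eta^2t/20})\big).
\end{equation}
For all $t\ge0$ and $0<r\le1$,
\begin{equation}\label{eq:idup}
n_t(r)\ll2^{\epsilon t}\big(2^tr^3+2^{t/2}r\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Use the coordinates $x_1=a/(2\sqrt\nu)$ and $x_2=a'/(2\sqrt{\nu'})$, for which $da\,da'=X^{1/2}dx_1dx_2$. Let $\mathcal{A}(r)$ be the set of admissible $a$ with $|x_1|\ge1-r^2$. By \eqref{eq:trace} and Lemma~\ref{lem:tree},
\begin{equation}\label{eq:M}
M_t(r):=\frac12\sum_{a\in\mathcal{A}(r)}\rho(a)=\sum_{0\le j\le t/2}n_{t-2j}(r).
\end{equation}
Put $H=r^2X^{1/2}$. The set $\mathcal{A}(r)$ consists of the lattice points in at most two disjoint rectangles of total area $4H$. Thus $|\mathcal{A}(r)|\ll H+1$. On this set, the weight in \eqref{eq:rho} is
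\begin{align*}
\Phi(a)&:=\Nm(4\nu-a^2)^{1/2}\\
&=X^{1/2}\sqrt{1-x_1^2}\,\sqrt{1-x_2^2}\ \ll\ X^{1/2}r .
\end{align*}
Since $\LL(a)\ll X^\epsilon$, this proves \eqref{eq:idup}.

Assume now that
\begin{equation}\label{eq:H}
H\ge\tfrac12X^{2\eta}.
\end{equation}
Write each factor $\sqrt{1-x_s^2}$ as the integral of the indicator functions of its superlevel sets. These sets are intervals, so Lemma~\ref{lem:box} applies under the integrals. With \eqref{eq:vol}, we get for every class $b$ modulo $\fn$
\[
\sum_{\substack{a\in\mathcal{A}(r)\\ a\equiv b\ (\fn)}}\Phi(a)
=\frac{\pi^2X\,v(r)}{4\sqrt8\,\Nm\fn}+O\big(Xr^3H^{-1/2}\big).
\]
Apply this to each term of \eqref{eq:LY}, with $\fn=\fe^2\fm$. Here we set $w_{\fe,\fm}=0$ on any class containing no admissible element. The main terms add up to $v(r)$ times a number independent of $r$. The error is multiplied by at most
\[
\sum_{\Nm\fe\le Y}\ \sum_{\Nm\fm\le Y^2}\frac{\Nm(\fe^2\fm)}{\Nm\fe\,\Nm\fm}\ll Y^4 .
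\]
Passing from $\LL_Y$ to $\LL$ by \eqref{eq:approx}, we obtain a number $C_t$, independent of $r$, such that
\[
M_t(r)-C_tv(r)\ll X^{1+\epsilon}r^3\Big(\frac{Y^4}{H^{1/2}}+\frac1Y+H^{-\frac1{2k}}\Big).
\]

Take $\beta=\eta/5$, so that $k=\lceil15/\eta\rceil\le16/\eta$. By \eqref{eq:H}, the bracket is $O(X^{-\eta/5}+X^{-\eta^2/16})$. The radius $r=1$ satisfies \eqref{eq:H}, and $v(1)=1$, so $C_t=M_t(1)+O(X^{1-\eta^2/20})$. Therefore
\begin{equation}\label{eq:Mfinal}
M_t(r)=M_t(1)\,v(r)+O\big(X^{1-\eta^2/20}r^3\big).
\end{equation}

We may assume $t\ge2$. If $r\ge2^{-(1/4-\eta)t}$, then $H\ge4\cdot2^{2\eta t}\ge X^{2\eta}$. Replacing $t$ by $t-2$ halves $H$ and decreases $X$, so \eqref{eq:H} holds for both $t$ and $t-2$. By \eqref{eq:M}, $n_t=M_t-M_{t-2}$. Since $n_t(1)=|\Lambda_t|$, subtracting the two instances of \eqref{eq:Mfinal} gives \eqref{eq:id}.
\end{IEEEproof}

\section{Distances in the Clifford+T Codebooks}\label{sec:dist}

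\subsection{Distance Distribution}

The cumulative distance distribution of $\Tl$ is
\[
A_l(r)=|\{(\mU,\mV)\in\Tl\times\Tl:0<d(\mU,\mV)\le r\}|.
\]
For $K$ independent Haar-random points, the corresponding count has expectation $K(K-1)v(r)$.

\begin{theorem}\label{thm:pair}
Fix $0<\eta\le1/2$. Uniformly for $K^{-1/2+\eta}\le r\le1$,
\[
A_l(r)=K^2v(r)\big(1+O(K^{-\eta^2/320})\big).
\]
In particular, the pair correlation is Poissonian: if $Kv(r)=\lambda>0$ is fixed, then $A_l(r)/K\to\lambda$ as $l\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $\mW\in\Lambda_t$. By Lemma~\ref{lem:tree}, both $\mU$ and $\mU\mW$ lie in $\Tl$ exactly when $\mU\in\Lambda$ and the vertex $\mU^{-1}o$ is within distance $l$ of both $o$ and $\mW o$. In a tree, this means that it is within distance $l-t/2$ of the midpoint of the path joining them. The number $m(t)$ of such $\mU$ thus depends only on $l$ and $t$. It is positive if and only if $t\le2l$, and $m(t)\ll2^{l-t/2}$. Since $\sum_tm(t)|\Lambda_t|=K^2$,
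\[
A_l(r)-K^2v(r)=\sum_{t=0}^{2l}m(t)\big(n_t(r)-|\Lambda_t|v(r)\big).
\]

We may assume that $l$ is large in terms of $\eta$. If $t\ge2(1-\eta)l$, then $t\ge l$ and
\[
2^{-(1-\eta)t/4}\le2^{-(1/2-\eta+\eta^2/2)l}\le K^{-1/2+\eta}\le r.
\]
So \eqref{eq:id} applies with $\eta/4$ in place of $\eta$, and these terms contribute $O(K^{2-\eta^2/320}v(r))$. By \eqref{eq:idup}, the remaining terms contribute
\[
\ll K^\epsilon\sum_{t<2(1-\eta)l}\big(2^{l+t/2}r^3+2^lr\big)\ll K^{2-\eta+\epsilon}r^3,
\]
where we used $Kr^2\ge K^{2\eta}$.
\end{IEEEproof}

\subsection{Minimum Distance}

Let $\delta_l$ be the minimum distance of $\Tl$. The next theorem shows that the exponents $1/4$ and $1/2$ in Theorems~\ref{thm:id} and~\ref{thm:pair} are optimal. Its lower bound is an instance of the familiar Diophantine repulsion of exact gates. For even $\mT$-count the argument is essentially that of~\cite{Sel,Sar}.

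\begin{theorem}\label{thm:min}
For $l\ge1$,
\begin{equation}\label{eq:min}
\delta_l^2=\min_{t\in\{2l-1,\,2l\}}\ \min_{\substack{a\ \mathrm{admissible}\\ \mathrm{for}\ t}}\Big(1-\frac{|a|}{2\varpi^{t/2}}\Big).
\end{equation}
Moreover, $2^{-(1/2+\epsilon)l}\ll\delta_l\le2^{-l/2}$, so that $\delta_l=K^{-1/2+o(1)}$.
\end{theorem}
\begin{IEEEproof}
By the preceding proof, the quotients $\mU^{-1}\mV$ of codewords are exactly the gates of $\mT$-count at most $2l$. Multiplying representatives by powers of $\varpi$, these are the gates $[q]$ with $q\in\OO$ of norm $\varpi^{2l-1}$ or $\varpi^{2l}$. Every admissible trace occurs, by Lemma~\ref{lem:class}. This proves \eqref{eq:min}.

For the upper bound, let $u=3+2\sqrt2$. Choose an integer power $h$ of $u$ whose conjugate $h'=1/h$ satisfies
\[
4(\varpi')^l/u\le h'<4(\varpi')^l.
\]
Then $h/(2\varpi^l)\le2^{-l}u/8<2^{-l}$. So $a=2\varpi^l-h$ is positive and admissible for $t=2l$, and $\delta_l^2\le2^{-l}$.

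For the lower bound, let $a\ge0$ be admissible. If $t=2l$, then $h=2\varpi^l-a$ is a totally positive element of $R$ with $h'<4(\varpi')^l$. From $hh'\ge1$ we get $h/(2\varpi^l)\ge2^{-l}/8$.

If $t=2l-1$, put $b=a/\varpi^l$ and $\alpha=2/\sqrt\varpi\notin F$. The quantity in \eqref{eq:min} is $(\alpha-b)/\alpha$. Both $b$ and $b'$ are bounded, and $b$ is integral away from $\fp$. Hence $\mathrm{Ht}(b)\ll P$, where $P=\max(1,|b|_\fp)\le2^l$. By \eqref{eq:roth}, $\alpha-b\gg P^{-1-\epsilon}\ge2^{-(1+\epsilon)l}$.
\end{IEEEproof}

Formula \eqref{eq:min} gives the minimum distance without generating the codebook. For $l=1,2,3,4$ it yields $\delta_l^2\approx0.0761$, $0.0429$, $0.0201$, $0.0201$.

The GV bound guarantees a code with minimum distance $\delta$ and at least $1/v(\delta)$ points. So $\delta_l$ falls short of this bound by a factor $K^{1/6+o(1)}$. Only a vanishing fraction of the codewords is responsible.

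\begin{corollary}\label{cor:gv}
Fix $0<\eta\le1/2$. For $K^{-1/2+\eta}\le\delta\le1$, the codebook $\Tl$ has a subcode with all distances greater than $\delta$ and cardinality at least
\[
(1-o(1))\,\frac{K}{1+Kv(\delta)}\qquad(l\to\infty).
\]
This is $(1-o(1))K$ if $Kv(\delta)\to0$. It is asymptotic to the GV bound if $Kv(\delta)\to\infty$, however slowly.
\end{corollary}
\begin{IEEEproof}
Join two codewords if their distance is at most $\delta$. This graph has average degree $A_l(\delta)/K$. By Tur\'an's theorem it has an independent set of size at least $K/(1+A_l(\delta)/K)$. Now apply Theorem~\ref{thm:pair}.
\end{IEEEproof}

\section{Distortion of the Clifford+T Codebooks}\label{sec:D}

In this section the target gate $\mQ$ is Haar-random in $\PU$.

\subsection{Codewords in a Random Ball}

Let $Z$ be the number of codewords of $\Tl$ within distance $r$ of $\mQ$. Its mean is $\lambda=Kv(r)$, and $p_l(r)=\Pr\{Z=0\}$. Define the non-increasing function
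\[
G(\lambda)=\begin{cases}1-\lambda+\lambda^2/2,&0\le\lambda\le1,\\ 1/(1+\lambda),&\lambda\ge1.\end{cases}
\]
Note that $G(\lambda)\le1/(1+\lambda)$ for all $\lambda\ge0$.

\begin{proposition}\label{prop:var}
There is an absolute constant $0<\kappa<1/8$ such that, for $0<r\le1/2$,
\begin{align}
\operatorname{Var}Z&=\lambda+O\big(K^{-\kappa}(\lambda+\lambda^2)\big),\label{eq:var}\\
p_l(r)&\le G(\lambda)+O(K^{-\kappa}).\label{eq:void}
\end{align}
In particular, the variance is asymptotic to the mean when $\lambda=o(K^\kappa)$.
\end{proposition}
\begin{IEEEproof}
Apply Theorem~\ref{thm:pair} with $\eta=1/8$, and put $\kappa=\eta^2/320$. For $s<K^{-3/8}$, use $A_l(s)\le A_l(K^{-3/8})$. This gives, for all $s\in[0,1]$,
\begin{equation}\label{eq:alls}
A_l(s)=K^2v(s)+O\big(K^{2-\kappa}v(s)+K^{7/8}\big).
\end{equation}

A ball of radius $r\le1/2$ lifts to two antipodal caps on the three-sphere, of angular radius less than $\pi/4$. A cap of one ball can therefore meet only the nearer cap of another. So the measure of the intersection of two balls is a continuous non-increasing function $\varphi$ of the distance between their centers, with $\varphi(0)=v(r)$.

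For $0<y\le v(r)$, write $\{\varphi\ge y\}=[0,s(y)]$. Then
\[
\EE[Z(Z-1)]=\sum_{\mU\ne\mV}\varphi(d(\mU,\mV))=\int_0^{v(r)}A_l(s(y))\,dy .
\]
Similarly, $v(r)^2=\EE\,\varphi(d(\mI,\mQ))=\int_0^{v(r)}v(s(y))\,dy$. Inserting \eqref{eq:alls}, we obtain
\[
\EE[Z(Z-1)]=\lambda^2+O\big(K^{-\kappa}\lambda^2+K^{-1/8}\lambda\big),
\]
which proves \eqref{eq:var}. For $\lambda\ge1$, the bound \eqref{eq:void} follows from $\Pr\{Z>0\}\ge\lambda^2/\EE Z^2$. For $\lambda\le1$, it follows from $\Pr\{Z=0\}\le\EE[(Z-1)(Z-2)]/2$.
\end{IEEEproof}

\subsection{Mean Squared Error}

The distortion of a codebook $\mathcal{C}$ is $\mathcal{D}(\mathcal{C})=\EE\min_{\mU\in\mathcal{C}}d^2(\mU,\mQ)$. Let $\mathcal{D}^*(K)$ be its infimum over all codebooks with $K$ points. The union bound shows that $K$ balls of radius $r$ leave measure at least $1-Kv(r)$ uncovered. Integrating over $r^2$ gives the known bound~\cite{YBT}
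\begin{equation}\label{eq:sphere}
\mathcal{D}^*(K)\ge\big(\tfrac35-o(1)\big)(cK)^{-2/3}.
\end{equation}

\begin{theorem}\label{thm:D}
As $l\to\infty$,
\[
\mathcal{D}(\Tl)\le(C+o(1))\,(cK)^{-2/3},
\]
where
\[
C=\frac{29}{40}+\frac23\Big(\ln2+\frac{\pi}{\sqrt3}\Big)<2.397 .
\]
Consequently, $\mathcal{D}(\tilde{\mathcal{T}}_{l+3})<\mathcal{D}^*(|\Tl|)$ for all sufficiently large $l$.
\end{theorem}
\begin{IEEEproof}
We have $\mathcal{D}(\Tl)=\int_0^1 2r\,p_l(r)\,dr$. Split the integral at $r_1=K^{(\kappa-1)/3}$. By \eqref{eq:ram}, the part above $r_1$ is
\[
\ll\frac{l^2}{Kr_1}=l^2K^{-2/3-\kappa/3}.
\]
Below $r_1$ we use \eqref{eq:void}. Its error term contributes $O(K^{-\kappa}r_1^2)=O(K^{-2/3-\kappa/3})$. In this range $Kv(r)\ge(1-o(1))cKr^3$, uniformly in $r$. Since $G$ is non-increasing, the main term is at most $(1+o(1))(cK)^{-2/3}$ times
\[
\frac23\int_0^\infty\frac{G(\lambda)}{\lambda^{1/3}}\,d\lambda
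=1-\frac25+\frac18+2\int_0^1\frac{du}{1+u^3}=C.
\]
Here we substituted $\lambda=u^{-3}$ for $\lambda\ge1$.

Finally, $|\tilde{\mathcal{T}}_{l+3}|/|\Tl|\to8$ and $8^{-2/3}C=C/4<3/5$. The last assertion follows from \eqref{eq:sphere}.
\end{IEEEproof}

\subsection{Mean T-Count}

Let $\tau_r(\mQ)$ be the least $\mT$-count of a gate in $\Lambda$ within chordal distance $r$ of $\mQ$.

\begin{theorem}\label{thm:T}
For all sufficiently small $r>0$,
\[
-7.44\le\EE\,\tau_r-3\log_2(1/r)\le-5.88 .
\]
\end{theorem}
\begin{IEEEproof}
Put $x=-\log_2(72\,v(r))$. By \eqref{eq:vol},
\[
x=3\log_2(1/r)-\log_2(72c)+o(1),
\]
and $6.433<\log_2(72c)<6.434$. We have $\EE\,\tau_r=\sum_{l\ge0}p_l(r)$ and $|\Tl|\,v(r)=2^{l-x}-\frac23\,2^{-x}$.

The union bound gives $p_l(r)\ge1-2^{l-x}$. With $f=x-\lfloor x\rfloor$, summing over $0\le l\le\lfloor x\rfloor$ yields
\[
\EE\,\tau_r\ge x+1-f-2^{1-f}\ge x-1,
\]
where the last step holds by convexity in $f\in[0,1]$.

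For the upper bound, let $g(y)=1/(1+2^y)$. For $l\le x/2$ we use $p_l(r)\le1\le g(l-x)+2^{l-x}$. For $x/2<l\le2x$, \eqref{eq:void} gives $p_l(r)\le g(l-x)+O(2^{-\kappa x/2})$. For $l>2x$, \eqref{eq:ram} gives $p_l(r)\ll l^22^{x-l}$. Hence
\[
\EE\,\tau_r\le\sum_{l\ge0}g(l-x)+o(1).
\]
By the midpoint rule, this sum differs from
\[
\int_{-1/2}^\infty g(y-x)\,dy=\log_2(1+2^{x+1/2})=x+\tfrac12+o(1)
\]
by at most $\frac18\int_{\mathbb{R}}|g''|=(\ln2)/16<0.044$. Thus $\EE\,\tau_r\le x+0.544+o(1)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

We determined the asymptotic distance distribution of the single-qubit Clifford+$\mT$ codebooks. For fixed $\eta>0$ and large $K$, it agrees with that of a random codebook above $K^{-1/2+\eta}$, and there are no distances below $K^{-1/2-\eta}$. For a Haar-random target, these codebooks are asymptotically within three $\mT$-gates of the optimal distortion, and the mean optimal $\mT$-count is located in an interval shorter than two gates.

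The results concern the best approximating circuit, and do not give a fast algorithm for finding it. The lower bound in Theorem~\ref{thm:min} is ineffective, because it rests on Roth's theorem, which is used nowhere else. We have treated only pairs of codewords. Whether the distortion constant equals the random-coding value $\Gamma(5/3)\approx0.903$, as the simulations in~\cite{YBT} suggest, remains open. Our proof also does not cover the Clifford+$\sqrt{\mT}$ codebooks of~\cite{YBT}, in which the number of stages is not determined by the quaternion norm.

\end{document}
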